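# De-anonymizability of Arbitrary Networks: Quantification Is SZK_L-Complete, and Attacks Can Be Intractable Exactly When NC¹ One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data owner anonymizes a network by keeping each edge with probability $s$ and removing the names. Can the owner compute how many users are at risk? Can an adversary efficiently identify them? In this paper, we determine the complexity of both tasks for arbitrary networks, at every fixed rational $s\in(0,1)$. First, deciding whether the best attack identifies at least 90% or at most 10% of the users is complete for $\mathsf{SZK}_L$, the class of problems with logspace statistical zero-knowledge proofs. Second, there are networks on which an unbounded attack identifies almost all users, while every polynomial-size attack identifies almost none, if and only if one-way functions exist in (nonuniform) $\mathsf{NC}^1$. This holds even when the efficient adversary knows the whole network and has $n^{0.99}$ random seeds. Third, under the Learning With Errors assumption, networks that are de-anonymizable from 1% of their edges are computationally indistinguishable from networks that stay anonymous when 99% are released. The hard networks are specially constructed, and the results concern $(1-\epsilon)$-de-anonymization rather than perfect de-anonymization.**

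## I. Introduction

Structure based attacks re-identify the users of an anonymized network by aligning it with an auxiliary network [2]. Most of the theory behind them assumes a random graph model. Ji, Li, Gong, Mittal and Beyah [1] asked for a theory that applies to an *arbitrary* network, since a data owner holds one particular graph. Their program has two goals. The first is a "testing-stone": a way to evaluate, before publication, how de-anonymizable a given graph is. The second, left open in their footnote 4, is a polynomial-time attack with a provable guarantee.

This leads to two questions. *How hard is it to tell whether a network is de-anonymizable? When it is de-anonymizable, how hard is the attack?* Without noise, both reduce to graph isomorphism and take quasipolynomial time [13]. We show that any constant rate of random edge deletion makes each of them equivalent to a basic problem of cryptography.

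**Contributions:** Fix a rational sampling rate $s\in(0,1)$ and a constant $\eta\in(0,1)$.

(i) We classify quantification (Theorem 3). Distinguishing networks of optimal attack accuracy at least $0.9$ from those of optimal accuracy at most $0.1$ is $\mathsf{SZK}_L$-complete under deterministic polynomial-time reductions. Thus an efficient testing-stone for all networks exists exactly when every problem in $\mathsf{SZK}_L$ is easy. This class contains Quadratic Residuosity and Decisional Diffie–Hellman [26].

(ii) We classify attacks (Theorem 4). There are networks on which de-anonymization is possible but intractable for polynomial-size circuits if and only if there are one-way functions in $\mathsf{NC}^1$. In that case, an unbounded seedless attack has accuracy $1-n^{-\Omega(1)}$, while efficient attacks with $n^{1-\eta}$ random seeds have accuracy $n^{-\Omega(1)}$. The network is fixed and public, so all secrecy comes from the deletions and the relabeling.

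(iii) We derive both hardness results from one simulation theorem (Theorem 2). Sampling and relabeling a suitable graph simulates the evaluation of any constant-degree polynomial map on a hidden random input.

(iv) Under Learning With Errors (LWE), we show that hardness survives any constant slack in the sampling rate (Theorem 1). Under this assumption, no efficiently checkable condition is even approximately necessary and sufficient for de-anonymizability.

## II. Related Work

### A. Quantification of De-anonymizability

The sampling model is due to Pedarsani and Grossglauser [3]. Sharp thresholds are known for Erdős–Rényi (ER) graphs [4][5][6], and sufficient conditions are known for inhomogeneous random graphs [7]. Risk measures for a given graph were proposed in [8][9].

The general conditions of [1] involve degrees and densities, and their proofs treat wrongly matched pairs as random pairs. For a fixed graph, this step needs further hypotheses. For example, $\sqrt n$ disjoint cliques of size $\sqrt n$, with half of the users as seeds, satisfy the condition of [1, Theorem 6] for large $n$. Yet the non-seed users of a clique are interchangeable. Our results explain why such conditions are hard to repair into a characterization.

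### B. Efficient Attacks and Hardness

For ER graphs, polynomial-time attacks succeed when the squared correlation exceeds Otter's constant and the degree is large enough [10]. Below that constant, there is evidence of hardness from low-degree polynomials [11].

The closest earlier work is by O'Donnell, Wright, Wu and Zhou [12]. They proved that aligning nearly isomorphic graphs is hard under Feige's random 3XOR hypothesis. There the differences between the graphs are chosen by the reduction, and the hypothesis is not shown to be necessary. Characterizations of one-way functions through Kolmogorov complexity were given by Liu and Pass [14] and, for $\mathsf{NC}^1$, by Ren and Santhanam [15].

### C. Techniques

We encode linear circuits as graph automorphisms, following Cai, Fürer and Immerman [16] and Torán [17]. We use Shamir sharing [19] and point-and-permute garbling [18]. Building string channels from bit channels by anti-concentration comes from cryptography with one-way communication [20][21]. Assigning roles by rank, when exactly $k$ parties appear, is adapted from ad hoc protocols [22]. The lossy argument in Theorem 1 follows [23][24], and the hashing of entropy differences follows [25][30]. The main new step is to make these tools work under the symmetries of one fixed graph whose only noise is independent edge deletion.

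In summary, our work differs from earlier hardness results in three ways. The noise is that of the standard sampling model, the main results are equivalences, and they cover the data owner's problem as well as the adversary's.

## III. System Model, Assumption, and Definition

**Data Model.** A network is any graph $G$ on the user set $[n]$. Attacks may depend on $G$.

**Graph Sampling.** Let $G_s$ keep each edge independently with probability $s$. For $0<s\le s_u\le1$, the adversary sees $G^a=\pi_a(G_s)$ and $G^u=\pi_u(G_{s_u})$. The two samples and the uniform permutations $\pi_a,\pi_u$ are independent. Each user $v$ is independently a *seed* with probability $q$, in which case $(\pi_a(v),\pi_u(v))$ is revealed. We call this the *scenario* $(G;s,s_u,q)$.

**De-anonymization.** An attack outputs a bijection $\sigma$. Its *accuracy* is the expected fraction of labels on which $\sigma$ agrees with $\sigma_0=\pi_u\pi_a^{-1}$. Let $\mathrm{opt}(G;s,s_u,q)$ be the best accuracy of an unbounded attack. It is nondecreasing in $s$, $s_u$ and $q$, because information can be discarded. For the fixed constant $\eta$, we say that at rate $s$ the network is

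- *$\epsilon$-exposed* if $\mathrm{opt}(G;s,s,0)\ge1-\epsilon$;
- *$\epsilon$-anonymous* if $\mathrm{opt}(G;s,1,n^{-\eta})\le\epsilon$.

Each bound then holds for all $s_u\in[s,1]$ and $q\le n^{-\eta}$.

An *informed attack* knows the named graph $G$. It receives $\pi(G_s)$ and seed pairs $(v,\pi(v))$, and outputs a bijection that estimates $\pi^{-1}$. All proofs are in the Appendix.

**Lemma 1.** *(i) An attack on $(G;s,s_u,q)$ gives an informed attack of the same accuracy, with polynomial overhead.*

*(ii) If a seedless informed attack at rate $s$ has accuracy $1-\epsilon$, then $G$ is $2\epsilon$-exposed at rate $s$.*

*(iii) Let $\mathrm{col}$ be the accuracy of a sample from the posterior of $\sigma_0$. Then $\mathrm{opt}^2\le\mathrm{col}\le\mathrm{opt}$. For $s_u=1$ and $q=0$, such a sample is a uniformly random minimizer of the edge difference used in [1].*

**Complexity Conventions.** We use a size parameter $\lambda$, always taken sufficiently large. Implicit constants and polynomials may depend on all fixed constants. Logarithms are binary, $U$ denotes an independent uniform value, and distance means total variation distance. The *advantage* of a test is the absolute difference of its acceptance probabilities on two distributions. We ignore exponentially small errors from sampling with fair coins.

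Adversaries are polynomial-size circuits, and $\mathsf{NC}^1$ means computable by polynomial-size formulas. Both are nonuniform. A function family is *one-way* if every adversary inverts it, on the image of a uniform input, with probability $\lambda^{-\omega(1)}$. We write $H(g)$ for the Shannon entropy of $g$ on a uniform input.

In *Polynomial Entropy Difference* (PED), we are given maps $g_0,g_1$ of degree at most 3 over $\mathbb F_2$ with $|H(g_0)-H(g_1)|\ge1$. The task is to decide which entropy is larger. We use four known results.

**Fact 1** [26][27]**.** PED is complete for $\mathsf{SZK}_L$. From formulas computing a map $F$, one can compute in polynomial time a degree-3 map $\hat F$ and an integer $r$ with $H(\hat F)=H(F)+r$.

**Fact 2** [27][28]**.** If one-way functions exist in $\mathsf{NC}^1$, there is a pseudorandom generator $g:\{0,1\}^k\to\{0,1\}^{k+1}$, with $k=\mathrm{poly}(\lambda)$, in which each output depends on $O(1)$ inputs.

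**Fact 3** ([29]; see [27] for the $\mathsf{NC}^1$ form)**.** Suppose there are no one-way functions in $\mathsf{NC}^1$. For every $\mathsf{NC}^1$ family $f$ and polynomial $P$, there are polynomial-size randomized circuits $\mathrm{Inv}$ such that $(\mathrm{Inv}(f(x)),f(x))$ is within $1/P(\lambda)$ of $(x,f(x))$ for infinitely many $\lambda$.

**Fact 4** (leftover hash lemma [30])**.** Let $Y$ be a random vector over a finite field, with side information $Y'$. Suppose $\Pr(Y\mid Y')\le2^{-r}$ except with probability $\epsilon$. If $A$ is a uniform matrix whose codomain has size $2^o$, then $(A,Y',AY)$ is within $\epsilon+2^{(o-r)/2}$ of $(A,Y',U)$.

**LWE Assumption.** Only Theorem 1 uses this. For every constant $c\ge2$, let $p$ be the least prime above $\lambda^c$. There is an efficiently samplable distribution $\chi$ on the integers in $[-\lambda,\lambda]$ such that $(C,tC+e)$ is computationally indistinguishable from uniform. Here $C\in\mathbb F_p^{\lambda\times\lambda^2}$ and $t\in\mathbb F_p^\lambda$ are uniform, and $e$ has independent entries from $\chi$. This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [31].

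## IV. Hardness under the LWE Assumption

We begin with a specific assumption. This case introduces the graph construction used throughout the paper.

### A. From Circuits to Networks

A *circuit* over a finite field $\mathbb F$ has a set of *slots* and a list of *families*. A family $w$ has a *scope* $J$, which is a set of slots, and one *wire* $w_d$ for each $d\in\mathbb F_2^J$. If $d$ is indexed by a larger set, $w_d$ means $w_{d|J}$.

Each family is an *input* or a *gate* $w=aw'+a'w''$. Here $a,a'\in\mathbb F$, and $w',w''$ are distinct earlier families whose scopes lie in $J$. A *valuation* $v$ gives arbitrary values to the input wires and satisfies
$$v(w_d)=a\,v(w'_d)+a'\,v(w''_d)$$
at all gates. Gates can compute any linear combination, after adding unused inputs of empty scope if necessary.

A *marked circuit* also has a set $T(w_d)\subseteq\mathbb F$ for each wire, empty by default, and $\lambda$ designated families of empty scope. Its size is the largest of $|\mathbb F|$, the number of slots and the number of wires.

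The *experiment at rate $s$* draws a uniform valuation $v$ and a uniform bit $c_j$ for each slot $j$. For every wire $w_d$, it reveals the set
$$O(w_d)=v(w_d)+T(w_{d+c})_s,$$
where the subscript $s$ means that each element is kept independently with probability $s$. The *secret* $\kappa\in\mathbb F^\lambda$ consists of the values of the designated families.

**Lemma 2.** *Fix a rational $s\in(0,1)$ and $\eta\in(0,1)$. A marked circuit of size $\mathrm{poly}(\lambda)$ can be converted in deterministic polynomial time into a network with $\lambda\le n\le\mathrm{poly}(\lambda)$ users and maximum degree at most $n^\eta$, such that:*

*(i) If $\kappa$ can be guessed from $O$ with probability $a$ at rate $s$, then some seedless informed attack at rate $s$ has accuracy at least $a-2/\lambda$.*

*(ii) At any rational rate, an informed attack with $q\le n^{-\eta}$ and accuracy $a$ gives a test with advantage at least $a-3/\lambda$ between $(O,\kappa)$ and $(O,U)$ at that rate. The test is efficient apart from one call to the attack.*

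### B. Hardness across Sampling Rates

Circuits without slots already give the following result.

**Theorem 1.** *Assume LWE. Fix rationals $0<s_1<s_2<1$ and $\eta\in(0,1)$. There are $\gamma>0$ and efficiently samplable, computationally indistinguishable distributions $\mathcal G^1_\lambda,\mathcal G^0_\lambda$ on networks with $n\ge\lambda$ users such that, with probability $1-2^{-\Omega(\lambda)}$:*

*(i) $G\sim\mathcal G^1_\lambda$ is $n^{-\gamma}$-exposed at rate $s_1$;*

*(ii) $G\sim\mathcal G^0_\lambda$ is $n^{-\gamma}$-anonymous at rate $s_2$.*

*Moreover, every polynomial-size attack that is given $G\sim\mathcal G^1_\lambda$ has average accuracy at most $n^{-\gamma}$ on $(G;s_2,1,n^{-\eta})$ for all large $\lambda$.*

## V. Complexity in General Scenarios

LWE suits edge sampling because its noise is independent across coordinates. A general one-way function needs a hidden input with exactly one value per variable, used consistently wherever that variable appears. In this section, we extract such an input from independent deletions.

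### A. Simulating Polynomial Maps

First, we make long messages survive or vanish as a whole. A *parcel* has a scope $J$, a rational rate $\rho\le1/2$, a list of $L\ge1$ families with scopes in $J$, and offsets $\alpha:\mathbb F_2^J\to\mathbb F^L$. It has one *member* for each $d\in\mathbb F_2^J$. In the *parcel experiment*, each member is delivered independently with probability $\rho$. The observer learns which members are delivered and, for each of them, the message
$$\big(v(w^1_d),\dots,v(w^L_d)\big)+\alpha(d+c).$$
The *total length* is the sum of $L$ over all members of all parcels.

Two experiments with a common parameter are *$\delta$-equivalent* if each observation can be efficiently converted into the other, up to distance $\delta$. The conversions are not given the parameter and must work for all of its values.

**Lemma 3.** *Consider an unmarked circuit with parcels of total length $B$, and let $0<\delta<1$. There is $M=O(B^2/\delta^2)$ with the following property. If $|\mathbb F|\ge M$, polynomially many new wires and marks make the experiment at rate $s$ $\delta$-equivalent to the parcel experiment. The parameter is $c$ together with the valuation of the old wires.*

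Next, we use parcels to evaluate a function on a hidden input.

**Lemma 4.** *Fix $D$, and let $k\ge D$. Let each coordinate of $F:\{0,1\}^k\to\mathbb F^\ell$ be a nonempty sum of terms that each depend on $D$ variables, and let $\mathcal M$ be the set of all terms. Let $z\in\mathbb F^\ell$ be the value of $\ell$ given families of empty scope. Let $0<\delta<1/2$, $N=\lceil k^2/\delta\rceil$ and $|\mathbb F|>N$.*

*One can add slots, wires and parcels whose experiment, with parameter $z$, is $3\delta$-equivalent to the following. Draw $\nu\sim\mathrm{Bin}(2N,k/2N)$ and a uniform $x\in\{0,1\}^k$. Reveal $\nu$ together with*
$$\text{nothing if }\nu<k,\qquad z+F(x)\text{ if }\nu=k,\qquad z\text{ if }\nu>k.$$
*The number of additions and their total length are $\mathrm{poly}(k,|\mathcal M|,1/\delta)$, independently of $\mathbb F$. Also, $\Pr(\nu=k)\ge1/(7\sqrt k)$.*

Repetition and secret sharing make the case $\nu=k$ decisive. A *puzzle* is a pair of constant-degree maps over $\mathbb F_2$,
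$$f:\{0,1\}^k\to\{0,1\}^\ell,\qquad\beta:\{0,1\}^k\to\{0,1\}^{\lambda^2},$$
with $k,\ell\le\mathrm{poly}(\lambda)$. The input $x$ is uniform.

**Theorem 2.** *Fix a rational $s\in(0,1)$ and $\eta\in(0,1)$. A puzzle can be converted in deterministic polynomial time into a network $G$ with $\lambda\le n\le\mathrm{poly}(\lambda)$ users and maximum degree at most $n^\eta$, such that:*

*(i) If $\beta(x)$ can be guessed from $f(x)$ with error $\epsilon$, then $G$ is $(O(1/\lambda)+\mathrm{poly}(\lambda)\epsilon)$-exposed at rate $s$.*

*(ii) An attack of accuracy $a$ on $(G;s,1,n^{-\eta})$ gives a test with advantage at least $(a-O(1/\lambda))/\mathrm{poly}(\lambda)$ between $(f(x),\beta(x))$ and $(f(x),U)$. The test is efficient apart from one call to the attack.*

### B. The Complexity of Quantification

We can now classify the data owner's problem.

**Theorem 3.** *Fix rationals $s\in(0,1)$ and $s_u\in[s,1]$. Given $G$, consider the promise problem of deciding whether $\mathrm{opt}(G;s,s_u,0)\ge0.9$ or $\mathrm{opt}(G;s,s_u,0)\le0.1$. It is equivalent to the $\mathsf{SZK}_L$-complete problem PED under deterministic polynomial-time many-one reductions.*

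*Moreover, for each $\eta\in(0,1)$ there is $\gamma>0$ such that hardness holds for networks of maximum degree at most $n^\eta$ that are either $n^{-\gamma}$-exposed or $n^{-\gamma}$-anonymous at rate $s$.*

### C. The Complexity of Attacks

A *formula-samplable scenario* is a sequence of joint distributions of an observation and a permutation $\sigma_0$ that can be sampled in $\mathsf{NC}^1$ up to negligible error. Accuracy and $\mathrm{opt}$ are defined as before.

Every network scenario of polynomial size is of this kind. Indeed, permutations can be drawn by sorting random keys, and sorting is in $\mathsf{NC}^1$. The same holds when $G$ is hidden and drawn from an ER model or a stochastic block model.

**Theorem 4.** *Fix a rational $s\in(0,1)$ and $\eta\in(0,1)$. The following are equivalent.*

*(a) One-way functions exist in $\mathsf{NC}^1$.*

*(b) There are $\gamma>0$ and networks $G_\lambda$, with $\lambda\le n\le\mathrm{poly}(\lambda)$ users and maximum degree at most $n^\eta$, that are $n^{-\gamma}$-exposed at rate $s$, while every polynomial-size attack on $(G_\lambda;s,1,n^{-\eta})$ has accuracy at most $n^{-\gamma}$ for all large $\lambda$.*

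*(c) There are a formula-samplable scenario and a polynomial $P$ such that every polynomial-size attack has accuracy at most $\mathrm{opt}-1/P(\lambda)$ for all large $\lambda$.*

Condition (a) follows from standard assumptions on factoring, discrete logarithms or lattices [27]. An efficient attack that works on every exposed network would break all of them. By the implication from (c) to (b), even a small computational gap in the ER model would give an almost total gap on some fixed networks at $s=0.999$.

## VI. Discussion, Limitations, and Future Work

**Discussion.** The results of [1] suggest that structure alone can replace seeds. Under condition (a), this can be true statistically and false computationally. On the networks of Theorem 4 with $s_u=1$, a random minimizer of the edge difference identifies almost everyone without seeds, by Lemma 1(iii). An efficient adversary fails there even with $n^{1-\eta}$ seeds. For data owners, the failure of every efficient attack therefore does not certify anonymity.

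**Limitations.** (i) Our networks are constructed. The theorems limit guarantees for arbitrary networks and do not say that real networks are hard.

(ii) We recover all but an $n^{-\gamma}$ fraction of the users. Perfect de-anonymization is not classified.

(iii) When $s_u<1$, the successful unbounded attack uses the structure of $G$. We do not claim that minimizing the edge difference succeeds in that case.

(iv) The networks of Theorems 2–4 are tuned to $s$. Hardness over an interval of rates is proved only under LWE.

**Future Work.** It is open whether general one-way functions in $\mathsf{NC}^1$ give hardness over a constant interval of rates. It would also be useful to find broad classes of realistic networks on which quantification is tractable.

## VII. Conclusion

We determined the complexity of quantifying and attacking arbitrary networks under independent edge sampling. Quantification is $\mathsf{SZK}_L$-complete. De-anonymization can be possible yet intractable exactly when one-way functions exist in $\mathsf{NC}^1$. Both statements hold at every fixed rational sampling rate strictly between 0 and 1.

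## Appendix

***Proof of Lemma 1*:** (i) Generate $G^u$ and $\pi_u$, translate the seeds, run the attack, and output $\pi_u^{-1}\sigma$.

(ii) Run the informed attack on both samples, obtaining $\iota_a$ and $\iota_u$. The map $\iota_u^{-1}\iota_a$ is correct on every user for whom both runs are correct.

(iii) Let $p_{ij}$ be the posterior probability that $\sigma_0(i)=j$. Let $i$ be uniform and let $\sigma$ be an optimal attack. Then
$$\mathrm{opt}\ge\mathrm{col}=\mathbb E\sum_jp_{ij}^2\ge\mathbb E\,p_{i\sigma(i)}^2\ge\mathrm{opt}^2.$$
If $s_u=1$ and $q=0$, the likelihood is constant on bijections that embed $G^a$ in $G^u$, and zero elsewhere. These embeddings are exactly the minimizers of the edge difference. □

***Proof of Lemma 2*:** Add $\lambda$ gate copies, of empty scope, of each secret family.

*Step 1: a colored skeleton.* Create the following vertices and edges.

- For each slot $j$, create vertices $(j,0),(j,1)$, with a color specific to $j$.
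- For each family $w$, create vertices $(w_d,x)$ for all $d$ and all $x\in\mathbb F$, with a color specific to $w$. Join $(w_d,x)$ to $(j,d_j)$ for each $j$ in the scope.
- For each $(w_d,x)$ and each $t\ne0$, create a path to $(w_d,x+t)$ through two new vertices, colored $(t,1)$ and $(t,2)$ in this order.
- For each gate $w=aw'+a'w''$, create vertices $(w_d;x',x'')$ with another color specific to $w$. Join each to $(w'_d,x')$, $(w''_d,x'')$ and $(w_d,ax'+a'x'')$.
- Create $\lambda$ *tag* vertices and one *anchor*, each with its own color. Join the anchor to all other vertices.

For slot bits $c$ and a valuation $v$, define
$$\phi_{c,v}(j,e)=(j,e+c_j),\qquad\phi_{c,v}(w_d,x)=(w_{d+c},\,x+v(w_{d+c})).$$
By the gate equations, this extends uniquely to a color-preserving automorphism.

Every color-preserving automorphism has this form. Its action on the slot vertices defines $c$. The slot edges force it to map the vertices of $w_d$ to those of $w_{d+c}$. The paths force this map to be a translation, whose amount we call $v(w_{d+c})$. The images of the vertices $(w_d;0,0)$ force the gate equations. So the automorphisms correspond bijectively to the pairs $(c,v)$.

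*Step 2: the network.* Let $N_0$ be the number of skeleton vertices. Set $W=\lambda N_0$ and $n_1=N_0+3N_0^2W$. Let $b$ be least with $|\mathbb F|^b\ge\lambda n_1$, and set $K=(2\lambda|\mathbb F|^b)^{\lceil1/\eta\rceil}$. Then $b=O(\log\lambda)\le\lambda$ and $K=\mathrm{poly}(\lambda)\le2^\lambda$.

Take $K$ disjoint copies of the skeleton, indexed by distinct $\lambda$-bit strings. Color the $i$th tag by $i$ and the $i$th bit of the index. Number the colors within $[2N_0]$. Modify each copy as follows, and then forget the colors.

- Replace every edge by $W$ paths of length two. Add leaves so that each vertex of color $i$ has exactly $(N_0+i)W$ neighbors. Call the midpoints and leaves *helpers*.
- Add a *target* for each $u\in\mathbb F^b$. For each $i\le b$, join it to the vertex with value $u_i$ in each of the $\lambda$ copies of the $i$th secret family.
- Add a *mark edge* from the anchor to $(w_d,x)$ for every $x\in T(w_d)$.

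Each copy has at most $n_1$ non-targets, so non-targets form at most a $1/\lambda$ fraction of the users. Each copy has at most $2|\mathbb F|^b\le n^\eta/\lambda$ vertices. This bounds the degree, and shows that a given copy contains a seed with probability at most $1/\lambda$.

The map $\phi_{c,v}$ extends to an automorphism of a copy with its mark edges removed. It sends target $u$ to $u+\kappa_{\le b}$, where $\kappa_{\le b}$ denotes the first $b$ coordinates of $\kappa$. It carries a sample of the mark edges to the edges joining the anchor to $(w_d,x)$ for $x\in O(w_d)$.

*Step 3: proof of (i).* By Hoeffding's inequality and a union bound, the following hold with probability $1-2^{-\Omega(\lambda)}$:

- each skeleton vertex of color $i$ keeps $s(N_0+i)W\pm sW/3$ helper edges;
- each skeleton edge keeps at least one of its paths;
- each target keeps at least three edges for each $i\le b$.

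For the first item, the failure probability per vertex is at most $2\exp(-2s^2W/(27N_0))$. None of these events involves a mark edge.

On these events, the helpers are exactly the vertices of degree at most two. Among the other vertices, the skeleton vertices are those with a helper neighbor. Helper counts reveal the colors, common helpers reveal the skeleton edges, and the tags identify each copy. The edges that directly join skeleton vertices are the surviving mark edges.

For each copy, choose a uniform color-preserving isomorphism $\psi$ from its skeleton to the observed skeleton. Then $\psi^{-1}\pi$ is a uniform automorphism $\phi_{c,v}$, independent of the edge sample. Pulling the mark edges back through $\psi$ gives the observation $O$. Pulling back the neighbors of the label $\pi(u)$ reveals $u+\kappa_{\le b}$. A correct guess of $\kappa$ therefore identifies all targets of the copy. Extending to a bijection gives accuracy at least $a-1/\lambda-2^{-\Omega(\lambda)}$.

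*Step 4: proof of (ii).* Given $(O,y)$, choose a uniform copy. Insert its mark edges according to $O$, and sample all other edges of the network honestly. Relabel by a uniform permutation $\tau$, and draw seeds outside the chosen copy only.

By Step 2, the resulting graph is an honest sample under the uniform relabeling $\pi=\tau\phi_{c,v}$, where $\phi_{c,v}$ fixes the other copies. Omitting seeds in one copy changes the distribution by at most $1/\lambda$.

Run the attack to obtain $\iota$. Choose a uniform target $u$ of the copy, and accept if $\iota(\tau(u+y_{\le b}))=u$. If $y=\kappa$, acceptance means that $u$ is identified, which has probability at least $a-2/\lambda$. If $y$ is uniform, at most one value of $y_{\le b}$ is accepted, so the probability is at most $|\mathbb F|^{-b}\le1/\lambda$. □

***Proof of Theorem 1*:** Set $m=\lambda^2$, $\zeta=s_2^2(1-s_2)$ and $h=\lfloor\zeta m/(8\log\lambda)\rfloor$. Take $c=\lceil64/(\zeta s_1)\rceil$ in the LWE assumption, so that $p^h\ge2^{4m/s_1}$.

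Given $A\in\mathbb F_p^{h\times m}$ and a uniform $A'\in\mathbb F_p^{\lambda\times m}$, form a circuit without slots. Its inputs are $e_1,\dots,e_m$, each marked by $\{0,\dots,\lambda\}$. It has $\lambda$ copies of each entry of $Ae$, each marked by $\{0\}$. Its secret is $A'e$. Apply Lemma 2 with $s=s_1$. The number of users does not depend on the matrix entries.

For $\mathcal G^1_\lambda$, take $A$ uniform. For $\mathcal G^0_\lambda$, take $A=BC+E$, where $B\in\mathbb F_p^{h\times\lambda}$ and $C\in\mathbb F_p^{\lambda\times m}$ are uniform and $E$ has entries from $\chi$. LWE and a hybrid over the rows show that the two distributions are indistinguishable.

(i) At rate $s_1$, with probability $1-2^{-\Omega(\lambda)}$, all of $Ae$ is seen and every set $O(e_i)$ is nonempty. Since $p>2\lambda+1$, each $O(e_i)$ lies in a short arc and has a well-defined first element $e_i+g_i$. The gaps $g_i$ are dominated by independent geometric variables, so $\sum_ig_i\le2m/s_1$ except with probability $2^{-\Omega(m)}$.

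There are at most $2^{m+2m/s_1}\le2^{3m/s_1}$ such gap vectors. Each wrong candidate for $e$ matches $Ae$ with probability $p^{-h}$ over $A$. So $e$, and hence $\kappa$, is recovered with average error $2^{-\Omega(\lambda)}$.

(ii) At rate $s_2$, let $I$ be the set of $i$ for which the first and last elements of $O(e_i)$ differ by exactly $\lambda-1$. Each $i$ lies in $I$ independently with probability $2\zeta$. Thus $|I|\ge\zeta m$ except with probability $2^{-\Omega(m)}$.

Condition on all sets $O(e_i)$, and on $e_i$ for $i\notin I$. Then $e=e^0+u$, where $e^0$ is known and $u$ is uniform in $\{0,1\}^I$. The rest of the observation is a randomized function of $Y'=(Cu,Eu)$. The number of possible values of $Y'$ is at most
$$p^\lambda(2\lambda^3+1)^h\le2^{\zeta m/2+o(m)}.$$
Hence $\Pr(u\mid Y')\le2^{-\zeta m/4}$ except with probability $2^{-\Omega(m)}$. Since $\lambda\log p=o(m)$, Fact 4 shows that $(O,\kappa)$ is within $2^{-\Omega(m)}$ of $(O,U)$, on average over $A'$.

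In both cases, apply Markov's inequality over the matrices, and then Lemmas 2 and 1. This gives (i) and (ii) with error $O(1/\lambda)$, which is at most $n^{-\gamma}/2$ for a small constant $\gamma$.

Finally, a test can simulate the scenario on a given $G$ and check the attack on a random user. So the average accuracies of an efficient attack on the two distributions differ negligibly. □

***Proof of Lemma 3*:** The largest point probability $\epsilon_0$ of $\mathrm{Bin}(M,s)$ is $O(M^{-1/2})$. Choose $M$ so that $2B\epsilon_0\le\delta$.

For a parcel of rate $\rho$ and length $L$, let $h$ be least with $\Pr(\mathrm{Bin}(M,s)\ge h)\le\rho$. This probability is within $\epsilon_0$ of $\rho$. Since $\rho\le1/2$, we have $h\epsilon_0\ge1/2$, and therefore $h\ge L$.

Let $\mathrm{Enc}(y,r)$ list the values, at $M$ distinct points, of the polynomial of degree less than $h$ whose lowest $h-L$ coefficients are $r$ and whose highest $L$ coefficients are $y$. Any $h$ values determine $y$. For uniform $r$, any $h-L$ or fewer values are uniform.

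Add $h-L$ fresh input families $r$ with the parcel's scope. Add gates of that scope computing $\mathrm{Enc}((w^1,\dots,w^L),r)$. Mark wire $d$ of the $i$th output by the singleton $\{\mathrm{Enc}(\alpha(d),0)_i\}$. By linearity, the observer sees a fresh encoding of the message of member $d$, restricted to a random set $I$ of positions. These sets are independent across members and independent of $(c,v)$.

To obtain the parcel experiment, declare a member delivered when $|I|\ge h$, and interpolate. Conversely, for a delivered member, draw $I$ conditioned on $|I|\ge h$ and encode its message. For an undelivered member, draw $I$ conditioned on $|I|<h$ and output uniform values.

The only errors are the change of rate and the event $h-L<|I|<h$. They cost at most $L\epsilon_0$ per member, and at most $B\epsilon_0\le\delta$ in total. □

***Proof of Lemma 4*:** *Step 1: construction.* Write $F_\mu$ for the function of term $\mu$. Create a family $z_\mu$ of empty scope for each term. Among the terms of coordinate $i$, all but one of these are fresh inputs, and the last is defined so that their sum is $z_i$.

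Create $N$ new slots, numbered $1,\dots,N$. Slot $j$ has a *key* parcel $K_j$ with scope $\{j\}$, rate $k/2N$ and zero offsets. Fix distinct nonzero $\xi_1,\dots,\xi_N\in\mathbb F$.

To *share* a family of empty scope among a set of slots with threshold $t$, make it the constant term of a polynomial of degree less than $t$. The other coefficients are fresh inputs of empty scope. For each $j$ in the set, put the value at $\xi_j$ into $K_j$. Any $t$ shares determine the shared value, and fewer than $t$ shares are uniform and independent of it.

Share every $z_i$ among all $N$ slots with threshold $k+1$. Next, set
$$\Gamma=|\mathcal M|(4N)^D,\qquad Q=\lceil\ln(\Gamma/\delta)\rceil,\qquad\rho'=1/\lceil\Gamma Q/\delta\rceil,\qquad S=Q/\rho'.$$
For each term $\mu$, with variables $i_1<\dots<i_D$, and each set $J=\{j_1<\dots<j_D\}$ of new slots, create $S$ *tickets*. Put $i_0=j_0=0$, $i_{D+1}=k+1$ and $j_{D+1}=N+1$. Each ticket $\theta$ has its own fresh inputs:

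- for each $j\in J$, a *pad* $r_{\theta,j}$ of scope $\{j\}$, which is put into $K_j$;
- for each $a\in\{0,\dots,D\}$ with $t_a=i_{a+1}-i_a-1>0$, a *lock* of empty scope, shared with threshold $t_a$ among the slots strictly between $j_a$ and $j_{a+1}$.

The ticket is a parcel of scope $J$, rate $\rho'$ and length one. Its family is the sum of $z_\mu$, its pads and its locks. Its offset is $\alpha(d)=F_\mu(d_{j_1},\dots,d_{j_D})$. The size bounds follow directly.

*Step 2: regular patterns.* Call the pattern of deliveries *regular* if

1. no key has both members delivered;
2. no ticket has two members delivered;
3. for every $\mu$, $J$ and $d\in\mathbb F_2^J$, some ticket for $(\mu,J)$ has member $d$ delivered.

These conditions fail with probabilities at most $k^2/4N$, $\Gamma S\rho'^2$ and $\Gamma e^{-Q}$, respectively. Each of these is at most $\delta$.

Let $\nu$ be the number of delivered key members, which has the stated distribution. The pattern is independent of $(c,v)$ and can be sampled given $\nu$. So it suffices to give exact conversions for each fixed regular pattern. Call slot $j$ *active* if a member of $K_j$ is delivered, and let $e_j$ be that member. There are $\nu$ active slots.

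*Step 3: the case $\nu>k$.* The shares determine $z$. Conversely, given $z$, we draw all new inputs and slot bits and compute the observation.

*Step 4: the case $\nu\le k$.* Call a delivered member $d$ of a ticket *readable* if every $j\in J$ is active with $d_j=e_j$, and at least $t_a$ active slots lie strictly between $j_a$ and $j_{a+1}$ for each $a$.

An unreadable member contains either a pad wire that is in no delivered key, or a lock with too few delivered shares. By condition 2, that pad or lock occurs in no other delivered ticket member. So the messages of unreadable members are uniform, mutually independent, and independent of the rest of the observation.

The delivered keys contain only pads, shares of locks, and at most $k$ shares of each $z_i$. Their joint distribution does not depend on $c$ or on the values $z_\mu$. For a readable member, the keys determine its pads and locks. Its message is therefore equivalent to $z_\mu+F_\mu((e_j+c_j)_{j\in J})$.

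A readable member requires at least $D+\sum_at_a=k$ active slots. If $\nu<k$, there is none, and the observation can be sampled from the pattern alone.

If $\nu=k$, all the interval counts of a readable member must be tight. Writing $p_1<\dots<p_k$ for the active slots, this forces $j_a=p_{i_a}$ for $a=1,\dots,D$. By condition 3, every term has a readable member. Define
$$x_i=e_{p_i}+c_{p_i}.$$
The vector $x$ is uniform, and the readable members reveal exactly the values $y_\mu=z_\mu+F_\mu(x_{i_1},\dots,x_{i_D})$.

Summing the $y_\mu$ within each coordinate gives $z+F(x)$. Conversely, given $z$ and $x$, the $y_\mu$ are uniform subject to these sums. Hence the entire observation can be sampled from $z+F(x)$ and the pattern.

*Step 5: the probability of $\nu=k$.* The variable $\nu$ has mean and mode $k$, and variance at most $k$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt k$ integers. Thus $\Pr(\nu=k)\ge3/(20\sqrt k)\ge1/(7\sqrt k)$. □

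***Proof of Theorem 2*:** Let $D$ bound the degree, and add unused variables so that $k\ge D$. We work over $\mathbb F=\mathbb F_{2^m}$, with $m\le\lambda$ chosen below. Let $\beta'\in\mathbb F^\lambda$ consist of the first $m\lambda$ bits of $\beta$, and put $F=(f,\beta')$. Since $\mathbb F$ has characteristic two, each coordinate of $F$ is a sum of one term for each $D$-subset of the variables.

Set $R=k\lambda$, and use $\delta=1/(\lambda R)$ in Lemma 4. Let $p_0=\Pr(\nu=k)$, $p_+=\Pr(\nu>k)$ and
$$t=\lceil(p_++p_0/2)R\rceil.$$
Take $\lambda$ inputs of empty scope as the secret $\kappa$. Using fresh inputs, compute Shamir shares $\kappa^1,\dots,\kappa^R\in\mathbb F^\lambda$ of $\kappa$ with threshold $t$. For each $r\le R$, apply Lemma 4 to $z=(0,\kappa^r)$ with new slots and inputs. Then apply Lemma 3 with error $1/\lambda$, and finally Lemma 2.

The numbers $N$, $R$ and $M$ are polynomial in $\lambda$ and do not depend on $m$. Choose $m$ least with $2^m>\max(N,R,M)$. Then $m=O(\log\lambda)$, and the construction takes deterministic polynomial time.

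Given the shares, the $R$ gadgets are independent. So $O$ is $4/\lambda$-equivalent to an ideal observation in which gadget $r$ reveals $\nu_r$ and one of
$$\text{nothing},\qquad\big(f(x_r),\ \kappa^r+\beta'(x_r)\big),\qquad\kappa^r,$$
according as $\nu_r<k$, $\nu_r=k$ or $\nu_r>k$. Since $p_0^2R\ge\lambda/49$, Hoeffding's inequality shows that with probability $1-2^{-\Omega(\lambda)}$,
$$\#\{r:\nu_r>k\}<t\le\#\{r:\nu_r\ge k\}.\tag{1}$$

(i) Guess $\beta(x_r)$ whenever $\nu_r=k$. By (1), this recovers $t$ shares, and hence $\kappa$, with error $R\epsilon+O(1/\lambda)$. Apply Lemmas 2(i) and 1(ii).

(ii) By Lemmas 1(i) and 2(ii), the attack distinguishes $(O,\kappa)$ from $(O,U)$ with advantage at least $a-O(1/\lambda)$. The same then holds for the ideal observation. Let $O^*$ be the ideal observation with every $\beta'(x_r)$ replaced by an independent uniform vector. By (1), $(O^*,\kappa)$ is within $2^{-\Omega(\lambda)}$ of $(O^*,U)$.

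Make the replacements one at a time, in both distributions. This gives $2R$ hybrid steps. Each step can be simulated from one sample of $(f(x),\beta(x))$ or $(f(x),U)$. A uniformly chosen step, suitably oriented, has advantage at least $(a-O(1/\lambda))/2R$. □

***Proof of Theorem 3*:** *Step 1: a puzzle from entropy.* Let $g,g'$ be constant-degree maps on $k$ bits, and let $0\le a\le k$ be an integer. Set $t=16k^2\lambda^2$. For independent uniform $x_1,\dots,x_t$, put $Y=(g(x_i))_i$ and $Y'=(g'(x_i))_i$. Let $A_1$ and $A_2$ be uniform binary matrices with $(a+\frac12)t$ and $\lambda^2$ rows. Define
$$f=(A_1,A_2,Y',A_1Y),\qquad\beta=A_2Y.\tag{2}$$
This is a puzzle whose input consists of the $x_i$ and the matrix entries.

The quantity $-\log\Pr(Y\mid Y')$ is a sum of $t$ independent variables in $[0,k]$, each with mean $H(g\mid g')$. By Hoeffding's inequality, it is within $t/4$ of its mean except with probability $2e^{-2\lambda^2}$.

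Suppose $H(g\mid g')\le a$. Outside this exceptional event, $Y$ lies in a list of at most $2^{(a+1/4)t}$ values determined by $Y'$. Another value in the list matches $A_1Y$ with probability at most $2^{-t/4}$. So $\beta$ can be guessed from $f$ with error $2^{-\Omega(\lambda)}$.

Suppose $H(g\mid g')\ge a+1$. Apply Fact 4 with $r=(a+\frac34)t$ and $o=(a+\frac12)t+\lambda^2$. It follows that $(f,\beta)$ is within $2^{-\Omega(\lambda)}$ of $(f,U)$.

*Step 2: hardness.* Let $(g_0,g_1)$ be a PED instance. Let $\lambda$ be its size, increased to a large constant if necessary, and let $a$ be the input length of $g_1$. Put $g(x,x')=(g_0(x),x')$ and $g'(x,x')=g_1(x')$. Then
$$H(g\mid g')=a+H(g_0)-H(g_1).$$
Apply Theorem 2 to the puzzle (2). If $H(g_0)\le H(g_1)-1$, the network is $O(1/\lambda)$-exposed. If $H(g_0)\ge H(g_1)+1$, it is $O(1/\lambda)$-anonymous, because Theorem 2(ii) also applies to unbounded attacks. Since $n\le\mathrm{poly}(\lambda)$, these errors are at most $n^{-\gamma}$ for a constant $\gamma>0$.

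*Step 3: reduction to PED.* Given $G$, draw the scenario, a uniform label $i$ and a uniform function $h:[n]\to\{0,1\}$. Put $V=(G^a,G^u,i,h)$ and $Z=h(\sigma_0(i))$. The bias
$$\theta=\mathbb E[(-1)^Z\mid V]=\sum_jp_{ij}(-1)^{h(j)}$$
satisfies $\mathbb E\,\theta^2=\mathrm{col}$. A bit of bias $\theta$ has entropy between $1-\theta^2$ and $\sqrt{1-\theta^2}$. By Lemma 1(iii) and Jensen's inequality,
$$1-\mathrm{opt}\le H(Z\mid V)\le\sqrt{1-\mathrm{opt}^2}.$$
Thus $H(Z\mid V)\le0.44$ if $\mathrm{opt}\ge0.9$, and $H(Z\mid V)\ge0.9$ if $\mathrm{opt}\le0.1$.

Compare six independent copies of $(V,Z)$ with six independent copies of $V$ followed by four uniform bits. The entropy difference is at most $-1.36$ in the first case and at least $1.4$ in the second.

Both distributions have formula samplers that can be constructed from $G$ in polynomial time. With polynomially many bits of precision, each entropy changes by less than $0.1$. Apply Fact 1 to both samplers, and append uniform bits to equalize the two known entropy shifts. The result is a PED instance with the required answer. □

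***Proof of Theorem 4*:** *(a) implies (b).* Take the generator $g$ of Fact 2, which has constant degree. Form the puzzle (2) with $g'$ constant and $a=k$. Since $H(g)\le k$, the value $\beta$ can be guessed from $f$ with error $2^{-\Omega(\lambda)}$. By Theorem 2(i), the resulting network $G_\lambda$ is $O(1/\lambda)$-exposed.

By a hybrid argument, $Y$ is computationally indistinguishable from $(k+1)t$ uniform bits. For uniform $Y$, Fact 4 puts $(f,\beta)$ within $2^{-\Omega(\lambda)}$ of $(f,U)$. So these two distributions are computationally indistinguishable for the actual $Y$.

By Theorem 2(ii), there is a constant $C$ such that every polynomial-size attack has accuracy at most $C/\lambda$ for all large $\lambda$. Since $n\le\mathrm{poly}(\lambda)$, this proves (b).

*(b) implies (c).* The scenario $(G_\lambda;s,s,0)$ is formula-samplable and has $\mathrm{opt}\ge1-n^{-\gamma}$. An attack on it gives an attack on $(G_\lambda;s,1,n^{-\eta})$ by discarding information. So efficient attacks on it have accuracy at most $n^{-\gamma}$.

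*(c) implies (a).* Suppose (a) fails. Let the sampler map coins $x$ to the observation $f(x)$ and the permutation $\sigma(x)$ of $[n]$. Set $\epsilon=1/(10P(\lambda))$, and take $\mathrm{Inv}$ from Fact 3 with distance $\epsilon$.

On observation $y$, draw $O(\epsilon^{-2}\log(n/\epsilon))$ independent samples of $\sigma(\mathrm{Inv}(y))$. Record the frequency with which each $i$ is mapped to each $j$. Output a perfect matching of maximum total frequency. This attack has polynomial size.

Let $\Delta(y)$ be the distance between $\mathrm{Inv}(y)$ and the posterior of $x$. For infinitely many $\lambda$, we have $\mathbb E\,\Delta\le\epsilon$. Except with probability $\epsilon$, all frequencies are within $\epsilon+\Delta(y)$ of the posterior probabilities $p_{ij}$. In that case, the output has conditional accuracy within $2\epsilon+2\Delta(y)$ of the best possible.

Up to negligible sampling error, the attack therefore has accuracy at least $\mathrm{opt}-5\epsilon$ for infinitely many $\lambda$. This contradicts (c). □
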